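\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RE}{\operatorname{RE}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Seff}{\Sigma_{\rm eff}}
\newcommand{\Sor}{\Sigma_{\rm or}}
\newcommand{\Sinc}{\Sigma_{\rm inc}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Worst-case efficiency of two-step estimation in case-control studies with incident and prevalent cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prevalent cases can be added to a case-control study if the logistic model is corrected for survival after diagnosis. Mandal, Qin and Pfeiffer do this in two steps, fitting a Cox model and inserting the fitted log mean survival time as an offset. With a maximum likelihood first step, their simulations showed almost no loss of efficiency. We ask how large the loss can be. We assume stationary incidence, bounded covariates, independent censoring, and a non-increasing mean residual life with a given upper bound. For every censoring pattern we find the exact supremum, over all such Cox models and covariate distributions, of the ratio of the two-step asymptotic variance to the semi-parametric efficiency bound. Exponential survival is least favorable, and the answer is given by a scalar Riccati equation. In a cohort whose cases are followed to the end of accrual, the excess variance is below 6\% if no covariate group has a mean survival longer than the accrual period. In the same design, adding prevalent cases can increase the variance exactly when mean survival may exceed twice the accrual period. With a partial likelihood first step this threshold is halved. A single weight in the second step removes the danger and gives an estimator that is minimax among regular estimators, relative to an oracle that knows the survival distribution.
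\end{abstract}

\section{Introduction}

Case-control studies of rare diseases are often short of newly diagnosed, or incident, cases. Patients diagnosed earlier and still alive, the prevalent cases, are easier to find, but they over-represent covariate values that favor long survival. Begg and Gray \cite{begg} corrected the odds ratio for this selection. Maziarz et al \cite{maziarz} combined controls and both case groups in one likelihood, with a parametric survival model.

Mandal et al \cite{mandal} allowed an unspecified baseline hazard by using follow-up of the cases. They first fit a Cox model, either by full likelihood with an EM algorithm based on \cite{liu,qin} or by partial likelihood. They then hold the fit fixed in a three-group logistic regression. This ignores what the covariate distributions of the three groups say about survival. Nevertheless, in their simulations the full likelihood version was about as precise as joint estimation, while the partial likelihood version had three or more times the variance under heavy censoring.

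In this paper we ask whether the first finding is guaranteed. How inefficient can the two-step estimator be, and can it be worse than leaving out the prevalent cases? We know of no earlier bound. The theory of pseudo maximum likelihood \cite{gong,parke} gives a variance formula, but in general it allows the efficiency to be arbitrarily low. Work on length-biased samples, alone \cite{asgharian} or combined with incident samples \cite{mcvittie,vardi}, gives the precision of survival estimates under a given distribution.

We answer both questions exactly when the mean residual life is non-increasing and bounded by a given constant. The answers do not involve the number of covariates, their distribution, or the regression coefficients. The main step is to show that, for any censoring of the two case groups, exponential survival makes the log mean survival time hardest to estimate. The exponential law is a familiar extreme case in reliability theory \cite{barlow}, and the uncensored estimation problem was solved by Vardi \cite{vardi}. Under censoring the variance has no explicit form in general, and we compare distributions through a variational bound. To pass to odds ratios we adapt the Kantorovich argument that compares ordinary and generalized least squares \cite{marshall,watson}.

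Section 2 describes the model and estimators. Section 3 states the results, including a weighted second step that is never worse than the incident-only analysis. Section 4 evaluates the bounds for studies within a cohort, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

\section{Models and estimators}

\subsection{Background: the three-group model}

Let $D$ indicate a case, let $R$ indicate a prevalent case, and let $X$ be a covariate vector. The time $T$ from diagnosis to death has hazard $\lambda(t|x)=\lambda_0(t)\exp(x^T\gamma)$ and survival function $S(t|x)$. Write $\Lambda_0(t)=\int_0^t\lambda_0$. Prevalent cases were diagnosed at most $\xi$ time units before sampling, and
\[
\mu(x)=\int_0^\xi S(t|x)\,dt .
\]
Under stationary incidence \cite{mandal,maziarz}, a sampled subject with $X=x$ is a control, an incident case or a prevalent case with probabilities in the ratio
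\begin{equation}\label{tri}
p_0(x):p_1(x):p_2(x)=1:e^{\alpha+x^T\beta}:e^{\nu+x^T\beta}\mu(x).
\end{equation}
The log-odds ratio $\beta$ is the target, and the law of $X$ is unspecified. We treat the $N$ subjects as independent and identically distributed, with multinomial group sizes, as is usual in efficiency calculations for case-control data \cite{breslow}.

For a prevalent case the backward time $A$, from diagnosis to sampling, has density $S(a|x)/\mu(x)$ on $[0,\xi]$, and given $A$ the hazard of $T$ is $\lambda(t|x)$ for $t>A$. For an incident case $A=0$. Incident and prevalent cases are followed for times $C_1$ and $C_2$, which are independent of $(X,A,T)$ within each group and are not almost surely zero. For a case in group $j$ we observe $A$, the exit time $Y=\min(T,A+C_j,\tau)$ and the death indicator $\delta$. Here $\xi\le\tau<\infty$.

We assume throughout that $X$ is bounded with non-singular covariance, that $\xi$ is known, and that $\lambda_0$ is positive and bounded on $[0,\tau]$. We also assume that $P(D=1,A<t\le Y)$ is bounded away from zero on $(0,\tau]$, which is automatic if $\tau=\xi$. Maximization over $\gamma$ is over a compact set with the true value in its interior.

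\subsection{The design and the class of survival distributions}

Put $\Delta=e^{\alpha-\nu}$, so that $p_2(x)/p_1(x)=\mu(x)/\Delta$. If both case groups are sampled at the same rate from one population, $\Delta$ is the length of the period in which incident cases accrue. We call $\Delta$ and the laws of $C_1,C_2$ the \emph{design}. It enters the results through
\[
q(t)=\Delta P(C_1\ge t)+E\min(C_2,t),\qquad t\ge0 .
\]
This function is bounded away from zero. Adding the contributions of the two case groups shows that
\begin{equation}\label{risk}
P(D=1,\,A<t\le Y\mid X=x)=p_2(x)S(t|x)q(t)/\mu(x),\qquad 0<t\le\xi .
\end{equation}

The mean residual life, restricted to $[0,\xi]$, is $m(t|x)=\int_t^\xi S(s|x)\,ds/S(t|x)$. It satisfies $m(0|x)=\mu(x)$ and $m'=\lambda m-1$. For a fixed design, let $\cA(M)$ be the class of all models above in which, for every $x$ in the support of $X$,
\[
m(\cdot|x)\text{ is non-increasing}\qquad\text{and}\qquad\mu(x)\le M .
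\]
The dimension and law of $X$ and the values of $\alpha,\beta,\gamma,\lambda_0,\xi,\tau$ vary freely within the class. Monotonicity of $m$ holds whenever $\lambda_0$ is non-decreasing. It also holds for hazards of any shape if mortality is low enough that $(\xi-t)\lambda(t|x)\le1$. We write
\[
\rho=M/\Delta,\qquad \bar u=\rho/(1+\rho).
\]
Thus $\rho$ bounds the number of prevalent cases per incident case at any covariate value.

\subsection{Two-step estimators and benchmarks}

{\it Step 1.} The survival log-likelihood is $\ell_C+\ell_A$, where
\begin{align*}
\ell_C&=\sum_iD_i\Big[\delta_i\{\log d\Lambda_0(Y_i)+X_i^T\gamma\}-e^{X_i^T\gamma}\{\Lambda_0(Y_i)-\Lambda_0(A_i)\}\Big],\\
\ell_A&=\sum_iR_i\log\{S(A_i|X_i)/\mu(X_i)\}.
\end{align*}
The maximum likelihood (ML) first step maximizes $\ell_C+\ell_A$ over $\gamma$ and step functions $\Lambda_0$ with jumps at the death times. This is the estimator that the EM algorithm of \cite{mandal} is designed to compute. The partial likelihood (PL) first step maximizes $\ell_C$ alone. Either gives an estimate $\hat\mu$ of $\mu$.

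{\it Step 2.} Let $\ell_{\rm all}(\alpha,\nu,\beta)$ be the log-likelihood of (\ref{tri}) with $\hat\mu$ in place of $\mu$. Let $\ell_{\rm inc}(\alpha,\beta)$ be the ordinary logistic log-likelihood of the controls and incident cases. For $0<\omega\le1$, maximize
\begin{equation}\label{weighted}
\omega\,\ell_{\rm all}+(1-\omega)\,\ell_{\rm inc}.
\end{equation}
The estimators of \cite{mandal} have $\omega=1$. Denote the asymptotic covariance of $N^{1/2}(\hat\alpha-\alpha,\hat\beta-\beta)$ by $\Sigma_\omega$ for the ML first step and by $\Sigma^C_\omega$ for the PL first step.

We use three benchmarks. The first is the semi-parametric efficiency bound $\Seff$ for the full data, with no shape restriction on $\lambda_0$. The second is the covariance $\Sor$ of an oracle that maximizes $\ell_{\rm all}$ with the true $\mu$. No regular estimator based on a correct parametric survival model can improve on it. The third is the covariance $\Sinc$ obtained from $\ell_{\rm inc}$ alone. We compare covariances through the least favorable contrast of $\beta$,
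\[
\RE(\Sigma,\Sigma')=\max_{c\ne0}\ \frac{c^T\Sigma_{\beta\beta}\,c}{c^T\Sigma'_{\beta\beta}\,c}.
\]

\section{Efficiency of two-step estimation}

\subsection{{\it Step 1.} The least favorable survival distribution}

Fix one covariate value and omit it from the notation. Perturb $\log\lambda$ in a bounded direction $\eta$, and let $\Phi(t)=\int_0^t\eta\lambda$. The derivative of $\log\mu$ is $g(\eta)=-E\Phi(A)$, where $A$ has density $S/\mu$. By (\ref{risk}), the information from $[0,\xi]$ per prevalent case is
\[
\cI(\eta)=\Var\Phi(A)+\cI_C(\eta),\qquad \cI_C(\eta)=\frac1\mu\int_0^\xi\eta^2\lambda Sq\,dt .
\]
The first term comes from the backward times and the second from the follow-up of both case groups. Hence
\[
\cV(\lambda)=\sup_\eta\frac{g(\eta)^2}{\cI(\eta)},\qquad \cV_C(\lambda)=\sup_\eta\frac{g(\eta)^2}{\cI_C(\eta)}
\]
are the non-parametric variance bounds for $\log\mu$ with and without the likelihood of the backward times.

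\begin{theorem}\label{t1}
The Riccati equation
\begin{equation}\label{ric}
Mk'(t)=k(t)+k(t)^2-M/q(t)
\end{equation}
has a unique bounded non-negative solution on $[0,\infty)$. Put
\[
\kappa=k(0),\qquad \kappa_C=\int_0^\infty\frac{e^{-t/M}}{q(t)}\,dt .
\]
Then $\kappa(1+\kappa)\le M/\inf q$, with equality if $q$ is constant.

(a) If $m$ is non-increasing and $\mu\le M$, then $\cV(\lambda)\le\kappa$ and $\cV_C(\lambda)\le\kappa_C$. Both bounds are approached by the constant hazard $1/M$ as $\xi\to\infty$.

(b) If $m(t)\le M$ for all $t$ and $q$ is non-decreasing, then $\cV(\lambda)\le\kappa+\rho$ and $\cV_C(\lambda)\le\kappa_C+\rho$, whatever the shape of $m$.
\end{theorem}

The constant $\kappa_C$ is what (\ref{ric}) gives when the quadratic term is deleted. That term is the contribution of the backward times.

\subsection{{\it Step 2.} The worst case for the odds ratio}

\begin{theorem}\label{t2}
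Fix any design and any $M>0$, and let $u=\min(\bar u,1/2)$. Then
\begin{align}
\sup_{\cA(M)}\RE(\Sigma_1,\Seff)&=1+u(1-u)\frac{\kappa^2}{1+\kappa},\label{a}\\
\sup_{\cA(M)}\RE(\Sigma_1,\Sor)&=1+\bar u\kappa,\label{b}\\
\sup_{\cA(M)}\RE(\Sigma_1,\Sinc)&=\max_{0\le v\le\bar u}(1-v)(1+v\kappa).\label{c}
\end{align}
Equations (\ref{b}) and (\ref{c}) also hold with $\Sigma_1^C$ and $\kappa_C$ in place of $\Sigma_1$ and $\kappa$.
\end{theorem}

The right side of (\ref{c}) exceeds one exactly when $\kappa>1$. Thus adding prevalent cases is harmless throughout $\cA(M)$ if and only if $\kappa\le1$ for the ML first step, and if and only if $\kappa_C\le1$ for the PL first step.

\subsection{A weighted second step}

The harm in (\ref{c}) arises because the prevalent cases receive the weight they would deserve if $\mu$ were known. Theorem \ref{t1} tells us how much to discount them.

\begin{theorem}\label{t3}
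Fix any design and any $M>0$, and let $\omega=1/(1+\kappa)$. Throughout $\cA(M)$,
\[
\Sigma_\omega\le\Sinc\qquad\text{and}\qquad \RE(\Sigma_\omega,\Seff)\le1+\frac{\kappa^2}{4(1+\kappa)} .
\]
Moreover,
\begin{equation}\label{minimax}
\sup_{\cA(M)}\RE(\Sigma_\omega,\Sor)=\sup_{\cA(M)}\RE(\Seff,\Sor)=\frac{1+\rho}{1+\omega\rho}.
\end{equation}
For the PL first step, $\Sigma^C_{1/(1+\kappa_C)}\le\Sinc$ throughout $\cA(M)$.
\end{theorem}

By (\ref{minimax}), no estimator that is regular in the semi-parametric model has a smaller worst-case variance ratio to the oracle than the weighted two-step estimator. This includes estimators that fit all parameters jointly. The criterion (\ref{weighted}) is concave, so the weight adds no computational difficulty.

{\it Remark:} Suppose that $q$ is non-decreasing and that we assume only $m(t|x)\le M$ for all $t$ and $x$. This is always true with $M=\xi$. All upper bounds in Theorems \ref{t2} and \ref{t3} then hold with $\kappa+\rho$ and $\kappa_C+\rho$ in place of $\kappa$ and $\kappa_C$, also in the choice of $\omega$. We do not claim that these bounds are sharp.

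\subsection{Covariates with no effect on survival}

When the survival correction turns out to have been unnecessary, one bound covers all designs.

\begin{theorem}\label{t4}
Suppose that $\lambda_0$ is non-decreasing and that the true value of $\gamma$, which is still estimated, is zero. Over all such models and all designs,
\[
\sup\RE(\Sigma_1,\Seff)=\frac{25}{16},\qquad \sup\RE(\Sigma_1^C,\Seff)=\infty .
\]
\end{theorem}

\section{Numerical values}

Consider a cohort with stationary incidence. Prevalent cases are ascertained at the start of an accrual period of length $\Delta$, and incident cases during it. Both are sampled at the same rate and followed until $F$ time units after the period ends. Then $C_1$ is uniform on $[F,F+\Delta]$, $C_2=F+\Delta$, and
\[
q(t)=\Delta+\min(t,F).
\]
The two extreme choices of $F$ give closed forms:
\begin{align}
F=0:&\qquad \kappa_C=\rho,& \kappa&=\tfrac12\{(1+4\rho)^{1/2}-1\};\nonumber\\
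F=\infty:&\qquad \kappa_C=\int_0^\infty\frac{\rho\,e^{-s}}{1+\rho s}\,ds,&\kappa&=\frac{\kappa_C}{1-\kappa_C/\rho}-1.\label{closed}
\end{align}
By Theorem \ref{t1}, the value of $\kappa$ at $F=0$ is an upper bound for every $F$. Table \ref{tab} evaluates Theorem \ref{t2}.

\begin{table}[ht]
\centering
\caption{Worst-case variance ratios over $\cA(M)$ for the unweighted two-step estimators, with $\rho=M/\Delta$.}\label{tab}
\medskip
\begin{tabular}{crccccc}
\toprule
$F$&$\rho$&$\kappa$&$\kappa_C$&ML vs.\ efficient&ML vs.\ incident&PL vs.\ incident\\
\midrule
0&0.5&0.366&0.5&1.022&1&1\\
 &1&0.618&1&1.059&1&1\\
 &2&1&2&1.125&1&1.125\\
 &5&1.791&5&1.287&1.087&1.800\\
 &10&2.702&10&1.493&1.268&3.025\\
\midrule
$\infty$&0.5&0.303&0.361&1.016&1&1\\
 &1&0.477&0.596&1.039&1&1\\
 &2&0.714&0.923&1.074&1&1\\
 &5&1.129&1.493&1.150&1.004&1.041\\
 &10&1.523&2.015&1.230&1.045&1.128\\
\bottomrule
\end{tabular}
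\end{table}

For $\rho\le1$ and any $F$, the variance of the ML version is within 6\% of the efficiency bound. Under the weaker assumption of the Remark it is within 25\%. For $F=0$, prevalent cases can be harmful exactly when $\rho>2$ with ML, and when $\rho>1$ with PL. As $\rho\to\infty$ with $F=0$, the worst ratio to the efficiency bound is asymptotic to $\rho^{1/2}/4$ for ML. For PL it lies between $\rho/4$ and $1+\rho$, by (\ref{b}), (\ref{c}) and $\Sor\le\Seff\le\Sinc$.

The proof of Theorem \ref{t4} gives exact ratios at $\beta=\gamma=0$. Take one covariate, three groups of equal size, exponential survival and $\xi\to\infty$. With 10\%, 50\% and 90\% of the cases censored, the ratios to the efficiency bound are 1.009, 1.016 and 1.037 for ML, and 1.04, 1.09 and 1.67 for PL. This is the qualitative pattern of Figure 2 in \cite{mandal}, although that figure uses non-zero coefficients and Gaussian covariates.

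\section{Discussion}

Under the stated assumptions, the cost of separating the survival and logistic fits has a bound that can be computed when the study is planned. One needs only $\Delta$, the follow-up distributions and an upper limit for mean survival. If the resulting $\kappa$ is at most one, joint semi-parametric estimation can remove at most one ninth of the variance of the ML version, and the prevalent cases cannot hurt. If $\kappa$ is larger, we suggest the weighted second step.

The models that approach the suprema in Theorem \ref{t2} have large hazard ratios, a rare long-lived subgroup, many controls and large $\xi$. A particular study may therefore lose much less. In particular, the bounds are conservative when a few covariate values have very long survival, as in the simulations of \cite{mandal}. Our results are asymptotic and assume a correct Cox model and known $\xi$. They concern the maximizer of the survival likelihood, and say nothing about the EM iterations or the small-sample bias reported in \cite{mandal}. The exact analogue of (\ref{a}) for the PL first step remains open.

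\begin{thebibliography}{99}
\bibitem{ag} P.~K. Andersen and R.~D. Gill. Cox's regression model for counting processes: a large sample study. {\em Annals of Statistics}, 10:1100--1120, 1982.
\bibitem{asgharian} M.~Asgharian and D.~B. Wolfson. Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data. {\em Annals of Statistics}, 33:2109--2131, 2005.
\bibitem{barlow} R.~E. Barlow and F.~Proschan. {\em Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{begg} C.~B. Begg and R.~J. Gray. Methodology for case-control studies with prevalent cases. {\em Biometrika}, 74:191--195, 1987.
\bibitem{breslow} N.~E. Breslow, J.~M. Robins, and J.~A. Wellner. On the semi-parametric efficiency of logistic regression under case-control sampling. {\em Bernoulli}, 6:447--455, 2000.
\bibitem{gong} G.~Gong and F.~J. Samaniego. Pseudo maximum likelihood estimation: theory and applications. {\em Annals of Statistics}, 9:861--869, 1981.
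\bibitem{liu} H.~Liu, J.~Ning, J.~Qin, and Y.~Shen. Semiparametric maximum likelihood inference for truncated or biased-sampling data. {\em Statistica Sinica}, 26:1087--1115, 2016.
\bibitem{mandal} S.~Mandal, J.~Qin, and R.~M. Pfeiffer. Incorporating survival data into case-control studies with incident and prevalent cases. arXiv:2010.07204, 2020.
\bibitem{marshall} A.~W. Marshall and I.~Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. {\em Aequationes Mathematicae}, 40:89--93, 1990.
\bibitem{maziarz} M.~Maziarz, Y.~Liu, J.~Qin, and R.~M. Pfeiffer. Inference for case-control studies with incident and prevalent cases. {\em Biometrics}, 75:842--852, 2019.
\bibitem{mcvittie} J.~McVittie, D.~Wolfson, D.~Stephens, V.~Addona, and D.~Buckeridge. Parametric models for combined failure time data from an incident cohort study and a prevalent cohort study with follow-up. {\em International Journal of Biostatistics}, doi:10.1515/ijb-2020-0042, 2020.
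\bibitem{murphy} S.~A. Murphy. Asymptotic theory for the frailty model. {\em Annals of Statistics}, 23:182--198, 1995.
\bibitem{parke} W.~R. Parke. Pseudo maximum likelihood estimation: the asymptotic distribution. {\em Annals of Statistics}, 14:355--357, 1986.
\bibitem{qin} J.~Qin, J.~Ning, H.~Liu, and Y.~Shen. Maximum likelihood estimations and EM algorithms with length-biased data. {\em Journal of the American Statistical Association}, 106:1434--1449, 2011.
\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{vardi} Y.~Vardi. Nonparametric estimation in the presence of length bias. {\em Annals of Statistics}, 10:616--620, 1982.
\bibitem{watson} G.~S. Watson. Serial correlation in regression analysis.~I. {\em Biometrika}, 42:327--341, 1955.
\end{thebibliography}

\clearpage
\noindent{\Large\bf Supplementary Material}
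\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{t1}}

\subsection{The Riccati equation}

Solutions of (\ref{ric}) are understood to be locally absolutely continuous. Let $\bar k>0$ satisfy $\bar k(1+\bar k)=M/\inf q$. The right side of (\ref{ric}) is negative at $k=0$ and non-negative at $k=\bar k$. Hence the solution $k_n$ run backwards from $k_n(n)=0$ stays in $[0,\bar k]$ on $[0,n]$. Solutions do not cross, so $k_n$ increases with $n$. The limit solves (\ref{ric}) and takes values in $[0,\bar k]$. Any two non-negative solutions $k,\tilde k$ satisfy $M(k-\tilde k)'=(1+k+\tilde k)(k-\tilde k)$, so their difference is zero or unbounded. This proves uniqueness. If $q$ is constant, then $k\equiv\bar k$.

Define
\[
\varphi(t)=\exp\Big(-\frac1M\int_0^tk\Big),\qquad J(t)=e^{-t/M}\varphi(t)^2,\qquad \psi(e^{-t/M})=e^{-t/M}\varphi(t),
\]
with $\psi(0)=0$. Then $\psi(1)=1$ and $\psi'(e^{-t/M})=\{1+k(t)\}\varphi(t)$. At $y=e^{-t/M}$ we have $\psi(y)^2/y=J(t)$, so $\psi(y)^2/y$ is increasing in $y$. Equation (\ref{ric}) gives
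\[
\{(1+k)\varphi\}'=-\varphi/q,\qquad \{(1+k)J\}'=-(1+k)^2J/M-J/q .
\]
Integrating the second identity over $[0,\infty)$ yields
\begin{equation}\label{energy}
\int_0^1\psi'(y)^2\,dy-1+\int_0^\infty\frac Jq\,dt=\kappa .
\end{equation}

\subsection{Upper bounds}

Let $Q(t)=P(A>t)=m(t)S(t)/\mu$. In both (a) and (b) we have $m\le M$. Since $Q'=-Q/m$, it follows that
\begin{equation}\label{tail}
Q(t)\le e^{-t/M}.
\end{equation}
Put $w(t)=\psi'\{Q(t)\}$. As $Q(A)$ is uniform on $[0,1]$,
\[
Ew(A)=1,\qquad \Var w(A)=\int_0^1(\psi')^2-1,\qquad E\{w(A)\one(A>t)\}=\psi\{Q(t)\}.
\]
By Fubini's theorem,
\[
E\Phi(A)=-\Cov\{w(A),\Phi(A)\}+\int_0^\xi\eta\lambda\,\psi(Q)\,dt .
\]
The Cauchy--Schwarz inequality, together with $\mu\lambda/S=(1+m')/Q$, gives
\begin{equation}\label{cs}
g(\eta)^2\le\cI(\eta)\Big\{\Var w(A)+\int_0^\xi(1+m')\,H\,dt\Big\},\qquad H=\frac{\psi(Q)^2}{Q\,q}.
\end{equation}
By (\ref{tail}) and the monotonicity of $\psi(y)^2/y$, we have $H\le J/q$. Hence (\ref{energy}) implies
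\[
\cV(\lambda)\le\kappa+\int_0^\xi m'H\,dt .
\]
In case (a) the last integral is non-positive. In case (b), $H$ is non-increasing and at most $1/\Delta$. Each set $\{H>y\}$ is then an interval from $0$ to some $t_y$, and
\[
\int_0^\xi m'H\,dt=\int_0^{1/\Delta}\{m(t_y)-m(0)\}\,dy\le M/\Delta=\rho .
\]
For $\cV_C$, repeat the argument with $\psi(y)=y$. Then $w\equiv1$, the covariance term vanishes, (\ref{cs}) holds with $\cI_C$ in place of $\cI$, and $H\le e^{-t/M}/q$.

\subsection{Equality for exponential survival}

First let $\lambda=1/M$ and $\xi=\infty$, so that $w=(1+k)\varphi$. Take the bounded direction $\eta=M\varphi/q$. Then $\Phi'=\varphi/q=-w'$, so $\Phi=1+\kappa-w$ and $g(\eta)=-\kappa$. Also $\cI_C(\eta)=\int J/q$, so $\cI(\eta)=\kappa$ by (\ref{energy}). Thus $g(\eta)^2/\cI(\eta)=\kappa$. Similarly, $\eta=M/q$ gives $-g(\eta)=\cI_C(\eta)=\kappa_C$.

Approximate $\eta$, boundedly and almost everywhere, by smooth functions with compact support in $(0,\infty)$. Since $\Phi$ and $q$ grow at most linearly, dominated convergence applies to this approximation and to the limit $\xi\to\infty$. So for each $\epsilon>0$ there is such a smooth $\eta$ with
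\begin{equation}\label{test}
g(\eta)^2/\cI(\eta)>\kappa-\epsilon\qquad\text{for }\lambda=1/M\text{ and all large }\xi .
\end{equation}
The same holds for $\cI_C$ and $\kappa_C$. This completes the proof. \qed

\medskip
To verify (\ref{closed}), take $M=1$, $y=\Delta+t$ and $G(y)=\int_0^\infty e^{-s}(y+s)^{-1}ds$. From $G'=G-1/y$ one finds that $k=G/(1-yG)-1$ satisfies $k'=k+k^2-1/y$. This function is non-negative, because $G\ge1/(1+y)$ by Jensen's inequality, and it tends to zero as $y\to\infty$. It is therefore the required solution.

\section{Asymptotic variances}

\subsection{The first step}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $\mathbb G_N$ for the empirical process. A direction is a pair $h=(b,\eta_0)$, where $b$ is a vector and $\eta_0$ has bounded variation on $(0,\tau]$. Directions form a Banach space under $|b|+\sup|\eta_0|+{\rm TV}(\eta_0)$. Put $\eta_x=b^Tx+\eta_0$ and $\Phi_x(t)=\int_0^t\eta_x(s)\lambda(s|x)\,ds$. Along the path $\{\gamma+\epsilon b,(1+\epsilon\eta_0)d\Lambda_0\}$, the derivative of $\log\mu(x)$ is
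\[
g_h(x)=-E\{\Phi_x(A)\mid X=x,R=1\},
\]
and the scores of $\ell_C$ and $\ell_A$ are
\[
s^C_h=D\{\delta\eta_X(Y)-\Phi_X(Y)+\Phi_X(A)\},\qquad s^A_h=-R\{\Phi_X(A)+g_h(X)\}.
\]
Let $s_h=s^C_h+s^A_h$ for ML and $s_h=s_h^C$ for PL. The martingale integral $s_h^C$ has mean zero given $(D,R,X,A)$, and $s_h^A$ has mean zero given $(D,R,X)$. Let $\cI_x$ denote $\cI$ for the hazard $\lambda(\cdot|x)$. By (\ref{risk}),
\begin{equation}\label{info}
\|s_h\|^2\ge E\{p_2(X)\,\cI_X(\eta_X)\},
\end{equation}
with equality if every $\eta_x$ vanishes beyond $\xi$. For PL, read $\cI_C$ for $\cI$.

\begin{lemma}\label{l1}
For either first step, $\sup_x|\log\hat\mu(x)-\log\mu(x)|=O_p(N^{-1/2})$. For each bounded function $f$ there is a direction $h_f$ such that $\langle s_{h_f},s_h\rangle=E\{f(X)g_h(X)\}$ for all $h$, and
\[
N^{1/2}\int f\,(\log\hat\mu-\log\mu)\,dP_X=\mathbb G_Ns_{h_f}+o_p(1).
\]
\end{lemma}

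\begin{proof}
{\it Consistency.} The PL estimator $(\tilde\gamma,\tilde\Lambda_0)$ is uniformly consistent. The log partial likelihood $pl$, centered and divided by $N$, converges uniformly to a strictly concave function maximized at the true $\gamma$ \cite{ag}. Let $(\hat\gamma,\hat\Lambda_0)$ be the ML estimator, and at each death time $t_j$ put
\[
z_j=d\hat\Lambda_0(t_j)\sum_iD_i\one(A_i<t_j\le Y_i)e^{X_i^T\hat\gamma}.
\]
Comparing $\ell_C+\ell_A$ at the two estimators gives
\begin{equation}\label{compare}
\{pl(\tilde\gamma)-pl(\hat\gamma)\}+\sum_j(z_j-1-\log z_j)\le\ell_A(\hat\gamma,\hat\Lambda_0)-\ell_A(\tilde\gamma,\tilde\Lambda_0).
\end{equation}
Both terms on the left are non-negative. Since $\mu(x)\ge aS(a|x)$, we always have $\ell_A\le-\sum_{R_i=1}\log A_i=O_p(N)$. This shows that the maximizer exists and that $\sum z_j=O_p(N)$. The risk sets are uniformly of order $N$, so $\hat\Lambda_0(\tau)=O_p(1)$.

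Bounded monotone functions form a Glivenko--Cantelli class. Hence on sets where $\Lambda_0(\tau)$ is bounded, $\ell_A/N$ converges uniformly to its expectation, which is continuous and maximal at the truth. The right side of (\ref{compare}) is therefore $o_p(N)$, and $\hat\gamma$ is consistent. For each $\epsilon>0$ there is a constant $c_\epsilon$ with $|z-1|\le\epsilon+c_\epsilon(z-1-\log z)$, so $\sum|z_j-1|=o_p(N)$. It follows that $\sup|\hat\Lambda_0-\tilde\Lambda_0|=o_p(1)$.

{\it Linearization.} We follow the method of Murphy \cite{murphy}. The estimator sets the empirical mean of $s_h$ to zero for every $h$ in the unit ball. For parameters near the truth, these scores are sums and products of linear functions of $X$, uniformly Lipschitz functions of $X^T\gamma$, functions of $A$ or $Y$ of uniformly bounded variation, and the indicators $D,R,\delta$. They form a bounded Donsker class. Integration by parts shows that they are twice differentiable in $(\gamma,\Lambda_0)$ for the supremum norm, with derivatives bounded uniformly in $h$ and in the data.

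The derivative of the expected score in the direction $(\dot\gamma,\dot\Lambda)$ is $-\dot\gamma^T\sigma_1(h)-\int\sigma_2(h)\,d\dot\Lambda$, where
\begin{align*}
\sigma_2(h)(t)={}&E\{D\one(A<t\le Y)e^{X^T\gamma}\eta_X(t)\}\\
&+E\big[Re^{X^T\gamma}\Cov\{\Phi_X(A),\one(A\ge t)\mid X,R=1\}\big].
\end{align*}
The second line is absent for PL. For $h^*=(b^*,\eta_0^*)$, the information identity reads
\[
\langle s_h,s_{h^*}\rangle=b^{*T}\sigma_1(h)+\int\eta_0^*\sigma_2(h)\,d\Lambda_0 .
\]
Let $y(t)=E\{D\one(A<t\le Y)e^{X^T\gamma}\}$, which has bounded variation and is bounded away from zero. The operator $\sigma=(\sigma_1,\sigma_2)$ is the invertible map $h\mapsto(b,y\eta_0)$, plus a finite-rank map, plus the covariance term. The covariance term vanishes beyond $\xi$. Its $t$-derivatives on $[0,\xi]$ are uniformly bounded and equicontinuous over the unit ball, so it is a compact operator.

If $\sigma(h)=0$, then $\|s_h^C\|=0$. This forces $b=0$ and $\eta_0=0$ almost everywhere. Then $\sigma_2(h)=y\eta_0$, so $\eta_0\equiv0$. By the Fredholm alternative, $\sigma$ is continuously invertible. We have now checked the consistency, Donsker, differentiability and invertibility hypotheses of the Z-estimator theorem \cite[Theorem 3.3.1 and Lemma 3.3.5]{vw}. It gives root-$N$ consistency in the supremum norm and
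\[
N^{1/2}\Big\{(\hat\gamma-\gamma)^T\sigma_1(h)+\int\sigma_2(h)\,d(\hat\Lambda_0-\Lambda_0)\Big\}=\mathbb G_Ns_h+o_p(1).
\]
The functional $\int f\log\mu\,dP_X$ has derivative $\dot\gamma^Ta+\int a_0\,d\dot\Lambda$ for some vector $a$, with $a_0(t)=-E\{f(X)e^{X^T\gamma}Q(t|X)\}$. Since $a_0$ has bounded variation, we may take $h_f=\sigma^{-1}(a,a_0)$.
\end{proof}

\subsection{The second step and the efficiency bound}

Let $\pi=p_1/(p_0+p_1)$ and $\tilde X=(1,X^T)^T$. Define
\begin{align*}
e_1&=(1-R)\{D-\pi(X)\},& U_1&=e_1\tilde X,\\
e_2&=R-p_2(X),& U_2&=e_2z(X),\qquad z(X)=\{1-\pi(X)\}\tilde X-\bar z,
\end{align*}
where the constant vector $\bar z$ makes $U_2$ orthogonal to $e_2$. Put $V_j=E(U_jU_j^T)$. Note that $E(e_1e_2|X)=0$.

Let $\mathcal T$ be the closure of $\{s_h\}$ in $L_2(P)$. Let $\mathcal H$ be the space of square-integrable variables $e_2f(X)$ that are orthogonal to $e_2$. Define $Bs_h$ to be the projection of $e_2g_h(X)$ on $\mathcal H$. Since $E(e_2^2|X)\le p_2$, inequality (\ref{info}) gives
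\begin{equation}\label{norm}
\|Bs_h\|^2\le E\{p_2(X)g_h(X)^2\}\le\sup_x\cV\{\lambda(\cdot|x)\}\,\|s_h\|^2 ,
\end{equation}
with $\cV_C$ in place of $\cV$ for PL. The supremum is finite by (\ref{cs}) with $\psi(y)=y$. Thus $B$ extends to a bounded operator from $\mathcal T$ to $\mathcal H$. Put
\[
K=BB^*,\qquad W=E\{U_2(KU_2)^T\},
\]
where operators act on each component.

\begin{lemma}\label{l2}
The maximizer of (\ref{weighted}) is asymptotically normal, and
\begin{equation}\label{sandwich}
\Sigma_\omega=(V_1+\omega V_2)^{-1}\{V_1+\omega^2(V_2+W)\}(V_1+\omega V_2)^{-1}.
\end{equation}
The same formula gives $\Sigma_\omega^C$ when $W$ is formed from the PL scores. With $K$ formed from the ML scores,
\[
\Sinc^{-1}=V_1,\qquad \Sor^{-1}=V_1+V_2,\qquad \Seff^{-1}=V_1+E\big[U_2\{(1+K)^{-1}U_2\}^T\big].
\]
\end{lemma}

\begin{proof}
Let $\vartheta=(\alpha,\beta^T)^T$, and replace $\nu$ by $\zeta=\nu-\alpha+\bar z^T\vartheta$, with $\bar z$ fixed at its true value. The difference $\ell_{\rm all}-\ell_{\rm inc}$ is the binary log-likelihood of $R$ given $X$, in which
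\[
\operatorname{logit}p_2=\zeta-\bar z^T\vartheta+\log\pi+\log\mu .
\]
So the scores of (\ref{weighted}) for $\vartheta$ and $\zeta$ are $U_1+\omega U_2$ and $\omega e_2$. Minus the expected Hessian is block diagonal, with blocks $V_1+\omega V_2$ and $\omega Ee_2^2$. Concavity and the consistency of $\hat\mu$ imply that the maximizer is consistent.

The derivative of $U_2$ with respect to $\log\mu(X)$ is $-f(X)$, where $f=p_2(1-p_2)z$. Since $E(fg_h)=\langle U_2,Bs_h\rangle$, Lemma \ref{l1} applies componentwise with $s_{h_f}=B^*U_2$. A Taylor expansion, with the Donsker property used there, gives
\[
N^{1/2}(\hat\vartheta-\vartheta)=(V_1+\omega V_2)^{-1}\mathbb G_N(U_1+\omega U_2-\omega B^*U_2)+o_p(1).
\]
The three terms are orthogonal, which proves (\ref{sandwich}). The formulas for $\Sinc$ and $\Sor$ follow from the same scores.

In the full model the score for $\vartheta$ is $U_1+U_2$. The nuisance scores are $e_2$, the variables $s_h+e_2g_h$, and the scores for the laws of $X$, $C_1$ and $C_2$. The scores for these three laws are orthogonal to all the others. Projecting out $e_2$ replaces $s_h+e_2g_h$ by $s_h+Bs_h$. Hence
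\[
c^T\Seff^{-1}c=c^TV_1c+\inf_{s\in\mathcal T}\big\{\|c^TU_2-Bs\|^2+\|s\|^2\big\}.
\]
The infimum is attained at $s=B^*(1+K)^{-1}c^TU_2$ and equals $\langle c^TU_2,(1+K)^{-1}c^TU_2\rangle$.
\end{proof}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

\subsection{Upper bounds}

By (\ref{norm}) and Theorem \ref{t1}(a), $0\le K\le\kappa$ throughout $\cA(M)$. For $0\le y\le\kappa$ we have $(1+\kappa)^{-1}\le(1+y)^{-1}\le1-y/(1+\kappa)$. Therefore
\begin{equation}\label{order}
0\le W\le\kappa V_2,\qquad V_1+\frac{V_2}{1+\kappa}\le\Seff^{-1}\le V_1+V_2-\frac{W}{1+\kappa}.
\end{equation}
Dropping the centering $\bar z$ can only increase $V_2$. Using $(1-p_2)(1-\pi)=p_0$ and $p_2\le\rho p_1$, we obtain
\begin{equation}\label{share}
V_2\le E\{p_0p_2(1-\pi)\tilde X\tilde X^T\}\le\rho\,E\{p_1(1-\pi)\tilde X\tilde X^T\}=\rho V_1 .
\end{equation}

We prove inequalities between the full covariance matrices. These are preserved by linear changes of coordinates, and they imply the same inequalities for the $\beta$ blocks. Choose coordinates in which $V_1+V_2=I$. Then $V_2\le\bar uI$ and $\Sigma_1=I+W$. Every eigenvalue of $W$ has the form $v\kappa$ with $0\le v\le\bar u$, which gives the upper bound in (\ref{b}).

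By (\ref{order}), $\Seff\ge\{I-W/(1+\kappa)\}^{-1}$, and this matrix commutes with $\Sigma_1$. The upper bound in (\ref{a}) follows by maximizing
\begin{equation}\label{product}
(1+v\kappa)\Big(1-\frac{v\kappa}{1+\kappa}\Big)=1+v(1-v)\frac{\kappa^2}{1+\kappa}
\end{equation}
over $0\le v\le\bar u$. Likewise $\Sigma_1\le I+\kappa V_2$ and $\Sinc=(I-V_2)^{-1}$, which gives the upper bound in (\ref{c}).

Now let $\omega=1/(1+\kappa)$. Then $\omega^2(V_2+W)\le\omega V_2$, so
\[
\Sigma_\omega\le(V_1+\omega V_2)^{-1}\le\Sinc .
\]
By (\ref{order}), also $\Seff\le(V_1+\omega V_2)^{-1}$. By (\ref{share}), $(1+\rho)(V_1+\omega V_2)\ge(1+\omega\rho)(V_1+V_2)$. This proves both upper bounds in (\ref{minimax}).

Next choose coordinates in which $V_1+\omega V_2=I$. By (\ref{sandwich}) and (\ref{order}),
\[
\Seff^{-1}\le V_1+V_2-\omega W=\{(1+\omega)I-\Sigma_\omega\}/\omega .
\]
Every eigenvalue $y$ of $\Sigma_\omega$ satisfies
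\[
\frac{y(1+\omega-y)}{\omega}\le\frac{(1+\omega)^2}{4\omega}=1+\frac{\kappa^2}{4(1+\kappa)},
\]
which bounds $\RE(\Sigma_\omega,\Seff)$.

The upper bounds for PL use only (\ref{share}) and $W\le\kappa_CV_2$, and follow in the same way. The Remark follows by using Theorem \ref{t1}(b) in (\ref{norm}).

\subsection{Sharpness}

We construct Cox models in which a rare long-lived group can borrow almost no survival information from the other groups.

Fix $v\in(0,\bar u)$ and $\epsilon>0$. Choose $\eta$ and $\xi$ as in (\ref{test}), with $\eta$ supported in $[t_0,\xi]$ for some $t_0>0$. Take $\xi$ so large that $\rho_\xi=\rho(1-e^{-\xi/M})$ satisfies $\rho_\xi/(1+\rho_\xi)>v$. Define $a>0$ by $v=\rho_\xi/(1+a+\rho_\xi)$.

For $r>1$, let $X$ take the values $-1,0,1$, and set
\[
\lambda(t|x)=r^{1+x}/M,\qquad\beta=0,\qquad\pi=1/r,\qquad\nu=\alpha-\log\Delta,\qquad\tau=\xi .
\]
This model belongs to $\cA(M)$ for any law of $X$ with these three support points. Choose the law so that the numbers $E\{e_1^2\one(X=x)\}$, for $x=-1,0,1$, are proportional to $1,r^2,a$. Multiplying all inner products by one constant changes neither $K$ nor any variance ratio. We may therefore take these numbers to equal $1,r^2,a$.

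Put $n_x=E\{e_2^2\one(X=x)\}$ on the same scale, and let $r\to\infty$. Then $p_2\to0$, and
\[
\frac{E(e_2^2|X=x)}{E(e_1^2|X=x)}=\frac{\mu(x)}{\Delta}\cdot\frac{1-p_2(x)}{1-\pi}.
\]
It follows that $n_{-1}\to\rho_\xi$, $n_0\sim\rho r$ and $n_1\to0$.

Since $\pi$ is constant, the $\alpha$ component of $U_2$ is zero. Its $\beta$ component is $(1-\pi)e_2(X-\bar X)$, where $\bar X=(n_1-n_{-1})/\sum_xn_x=O(1/r)$. Adding a multiple of $\beta$ to $\alpha$ makes $V_1$ diagonal and leaves $U_2$ unchanged. Lemma \ref{l2} then holds for $\beta$ alone, with scalars
\[
V_1=1+a-\frac{(a-1)^2}{1+r^2+a}\to1+a,\qquad V_2\to\rho_\xi .
\]

Take $h=(0,\eta)$. As $\eta$ vanishes before $t_0$, both $|g_h(x)|$ and $\cI_x(\eta)$ are bounded, for $x=0,1$, by a polynomial in $r$ times $e^{-rt_0/M}$. For $x=-1$ they do not depend on $r$. Using the case of equality in (\ref{info}), we get
\[
\langle U_2,Bs_h\rangle\to-\rho_\xi\,g_h(-1),\qquad\|s_h\|^2\to\rho_\xi\,\cI_{-1}(\eta).
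\]
Now $W=\|B^*U_2\|^2\ge\langle U_2,Bs_h\rangle^2/\|s_h\|^2$. So (\ref{test}) gives $\liminf W/V_2\ge\kappa-\epsilon$.

Let $\epsilon\to0$ along a diagonal sequence, and normalize so that $V_1+V_2=1$. Then $V_2\to v$ and $W\to v\kappa$, and the two bounds for $\Seff^{-1}$ in (\ref{order}) have the same limit. Thus
\[
\Sor=1,\qquad\Sinc\to\frac1{1-v},\qquad\Sigma_1\to1+v\kappa,\qquad\Seff^{-1}\to1-\frac{v\kappa}{1+\kappa}.
\]
For $\omega=1/(1+\kappa)$, formula (\ref{sandwich}) shows that $\Sigma_\omega$ has the same limit as $\Seff$. Since $v\in(0,\bar u)$ was arbitrary, these limits and (\ref{product}) give equality in (\ref{a})--(\ref{minimax}). For PL, the corresponding test function gives $\Sigma_1^C\to1+v\kappa_C$. This completes the proofs. \qed

\section{Proof of Theorem \ref{t4}}

At $\gamma=0$, $A$ and $X$ are independent among prevalent cases. Let $Z$ have the law of $\Lambda_0(A)$ in that group. For $h=(b,\eta_0)$, we have $g_h(x)=-b^Tx\,EZ$ plus a constant, and $\Phi_X(A)=b^TX\,\Lambda_0(A)$ plus a function of $A$. Therefore
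\begin{align*}
\|Bs_h\|^2&\le P(R=1)\Var(b^TX|R=1)\,(EZ)^2,\\
\|s_h\|^2\ge\|s_h^A\|^2&\ge P(R=1)\Var(b^TX|R=1)\,\Var Z .
\end{align*}
The last inequality follows by taking the conditional variance of $s_h^A$ given $A$.

The density of $Z$ is $e^{-z}/[\mu\lambda_0\{\Lambda_0^{-1}(z)\}]$ on $[0,\Lambda_0(\xi)]$, which is non-increasing. By Khintchine's representation, $Z$ is distributed as $UZ'$, with $U$ uniform on $[0,1]$ and independent of $Z'$. Hence
\[
EZ^2=\tfrac13E(Z'^2)\ge\tfrac13(EZ')^2=\tfrac43(EZ)^2 .
\]
So $(EZ)^2\le3\Var Z$, and $K\le3$. The argument leading to (\ref{product}), with $\kappa=3$ and $0\le v\le1$, gives the bound $1+9/16$.

For sharpness take $\beta=\gamma=0$ and a centered scalar $X$. Then $X$ is independent of all other variables, and $p_0,p_1,p_2$ are constant. Let $d=E(D\delta)/p_2$ be the expected number of deaths in the study per prevalent case. The operator $B$ vanishes on the scores with $b=0$. The score for $h=(1,0)$ is orthogonal to those scores, has squared norm $p_2\Var(X)(\Var Z+d)$, and is mapped to $-(EZ)e_2X$. For PL the term $\Var Z$ is absent. So the $\beta$ component of $U_2$ is an eigenvector of $K$, with eigenvalue
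\[
k_{\rm ML}=\frac{(1-p_2)(EZ)^2}{\Var Z+d}\qquad\text{or}\qquad k_{\rm PL}=\frac{(1-p_2)(EZ)^2}{d}.
\]
With $v=V_2/(V_1+V_2)=p_0p_2/(p_1+p_0p_2)$, Lemma \ref{l2} gives
\[
\RE(\Sigma_1,\Seff)=1+v(1-v)\frac{k_{\rm ML}^2}{1+k_{\rm ML}},\qquad
\RE(\Sigma_1^C,\Seff)=(1+vk_{\rm PL})\Big(1-\frac{vk_{\rm ML}}{1+k_{\rm ML}}\Big).
\]
Take a constant hazard, let $p_1=p_2\to0$, and shorten follow-up so that $d\to0$. Then $v\to1/2$ and $k_{\rm PL}\to\infty$. Finally let $\lambda_0\xi\to0$. Then $Z/(\lambda_0\xi)$ converges to the uniform law on $[0,1]$, so $k_{\rm ML}\to3$ and the first ratio tends to $25/16$. \qed

\end{document}
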